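# Risk-Averse Bandits: A Short Proof of the Regret Bounds for RA-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Maillard (2013) bounded the risk-averse regret of the `RA-UCB` algorithm and, with high probability, its empirical regret. We give a short, self-contained proof of both bounds, under the same assumptions and with smaller remainder terms. The only probabilistic tools are conditioning, the union bound, and the inequalities of Markov and Jensen. We also correct one misprinted factor in the original statement.*

**Keywords:** Multi-armed bandits, entropic risk, empirical regret, Kullback-Leibler upper confidence bounds.

## 1 Introduction

In a stochastic bandit problem, an arm with a good mean may occasionally return a very poor reward. A cautious learner can rank the arms by their entropic risk value instead, which penalizes the lower tail. For this criterion Maillard [13] introduced the `RA-UCB` algorithm. His Theorem 1 bounds its regret for all reward distributions bounded above.

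The original proof has five parts:

- two maximal inequalities, which relate the regret to the numbers of pulls;
- a Karush-Kuhn-Tucker analysis of the index;
- a discretization argument for the optimal arm;
- a non-asymptotic Sanov theorem, with topological hypotheses, for the other arms;
- a summation of the Sanov bounds over all large sample sizes.

We know of no other proof of this theorem, but its ingredients have been much studied for the mean criterion. The dual form of the index is due to Honda and Takemura [9, 10], and Garivier et al. [8] give a streamlined account of it and of the associated deviation inequality. Agrawal et al. [1] obtain such inequalities from mixtures of supermartingales. Ming et al. [14] recently removed the polynomial prefactor, using symmetric polynomials and a maximal inequality for demi-supermartingales. Panda and Agrawal [15] study the asymptotic regret tails of the corresponding algorithms.

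Substituting these results into [13] would sharpen some steps and keep the five-part structure. We show that less is needed. The empirical regret is handled by one exponential moment, with no maximal inequality. The index is only ever compared with one level, and each suboptimal arm is examined at one sample size. What remains of duality and concentration is proved in a few lines.

Several of those lines use known ideas. The first-order condition in Lemma 1 is that of log-optimal portfolios [4, 12]. The expansion in (9) is familiar from universal portfolios [5], and is applied to the same statistic in [14, Theorem 3.3]. The conditioning in (10) is due to Csiszár [6]; see also [3, 7]. Looking at a single sample size is classical for UCB [2], [11, Chapter 7].

Section 2 fixes the notation, and Section 3 treats the empirical regret of an arbitrary strategy. Section 4 describes the index and Section 5 completes the proof. The appendices concern only the statement of the theorem and are not used in its proof.

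## 2 Setup and Notation

There are $A\ge2$ arms, whose distributions $\nu_a$ belong to the set $\mathfrak M$ of probability measures on $(-\infty,B]$. The variables $X_{i,a}\sim\nu_a$ are independent, and the $i$-th pull of arm $a$ returns $X_{i,a}$. In round $t$, a strategy chooses an arm $A_t$ from its past rewards and an independent random seed, and receives $Y_t$. We write $N_{t,a}$ for the number of pulls of $a$ in the first $t$ rounds, and $\hat\nu_{n,a}$ for the empirical distribution of $X_{1,a},\dots,X_{n,a}$.

### 2.1 The risk criterion

For $\theta\neq0$ let
$$\kappa_{\theta,\nu}=\frac1\theta\log\mathbb E_\nu e^{\theta X},$$
which is nondecreasing in $\theta$ by Jensen's inequality. Fix $\lambda>0$. Let $a^\star$ maximize $\kappa_{-\lambda,\nu_a}$, let $\kappa^\star$ be the maximum, and put $\Delta_a=\kappa^\star-\kappa_{-\lambda,\nu_a}$. The upper and lower mixability gaps of the optimal arm enter the theorem of [13] only through their sum,
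$$m(\lambda')=\kappa_{\lambda',\nu_{a^\star}}-\kappa^\star\ge0\qquad(\lambda'>0).$$

We assume that $\kappa^\star<B$ and that $0<\Delta_a<\infty$ for $a\ne a^\star$. This is implicit in [13], whose constants are otherwise infinite or undefined.

### 2.2 The two regrets

The empirical regret and the risk-averse regret at time $T$ are, respectively,
$$\mathfrak R_T=\sum_{i=1}^TX_{i,a^\star}-\sum_{t=1}^TY_t,\qquad \overline{\mathfrak R}_T=\sum_{a\ne a^\star}\Delta_a\,\mathbb E[N_{T,a}].$$

## 3 A Generic Bound on the Empirical Regret

The empirical regret involves rewards of the optimal arm that the learner never sees. In [13] these are indexed backwards from $T$ and controlled separately from the rewards of each other arm. We keep the backward order but reveal them during the game, which lets us treat all arms at once.

**Proposition 1.** *For any strategy, any $\lambda'>0$ and any $\delta\in(0,1]$, with probability at least $1-\delta$,*
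$$\mathfrak R_T\le\sum_{a\ne a^\star}N_{T,a}\big(\Delta_a+m(\lambda')\big)+\frac{\log(1/\delta)}{\min(\lambda,\lambda')}.\tag{1}$$

*Proof.* The pulls of $a^\star$ read the list $X_{1,a^\star},\dots,X_{T,a^\star}$ from the left. In each round $t$ with $A_t\neq a^\star$, read also the rightmost unread entry of this list, call it $Y'_t$, and hide it from the learner. After $T$ rounds every entry has been read exactly once, so
$$\mathfrak R_T=\sum_{t\le T:\,A_t\ne a^\star}(Y'_t-Y_t).$$

Let $\mathcal F_{t-1}$ be generated by the seed and by everything read before round $t$. Given $\mathcal F_{t-1}$, on the event $A_t=a\ne a^\star$, the variables $Y'_t$ and $Y_t$ are unread samples at known positions. Their joint law is therefore $\nu_{a^\star}\otimes\nu_a$. With $\eta=\min(\lambda,\lambda')$, the monotonicity of $\kappa$ gives
$$\mathbb E\big[e^{\eta(Y'_t-Y_t)}\,\big|\,\mathcal F_{t-1}\big]=e^{\eta(\kappa_{\eta,\nu_{a^\star}}-\kappa_{-\eta,\nu_a})}\le e^{\eta(\Delta_a+m(\lambda'))}.$$
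By successive conditioning,
$$\mathbb E\exp\Big(\eta\,\mathfrak R_T-\eta\sum_{a\ne a^\star}N_{T,a}\big(\Delta_a+m(\lambda')\big)\Big)\le1,$$
and Markov's inequality yields (1). ∎

## 4 The RA-UCB Algorithm and Its Index

Fix $\gamma\in(0,1)$ and let $f(t)=\log\big(2e(t+e)t^2/\gamma\big)$. The algorithm first pulls each arm once. It then chooses $A_{t+1}\in\operatorname{argmax}_aU_t(a)$, breaking ties arbitrarily. With $n=N_{t,a}$, the index is
$$U_t(a)=\sup\big\{r\le B:\ \mathbf K(\hat\nu_{n,a},r)\le f(t)/n\big\},\tag{2}$$
where
$$\mathbf K(\hat\nu,r)=\inf\big\{KL(\hat\nu\|\nu):\ \nu\in\mathfrak M,\ \kappa_{-\lambda,\nu}\ge r\big\}.$$

**Comparing the index with the optimal value.** For $x\le B$ and $s\in[0,1]$, put
$$w(x)=\frac{e^{-\lambda x}-e^{-\lambda B}}{e^{-\lambda\kappa^\star}-e^{-\lambda B}},\qquad g_s=1-s+sw.$$
The function $w$ is continuous and decreasing, and
$$w(B)=0,\qquad w(\kappa^\star)=1,\qquad\mathbb E_\nu w=w(\kappa_{-\lambda,\nu}).\tag{3}$$
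Define
$$D(\nu)=\sup_{s\in[0,1]}\mathbb E_\nu\log g_s.\tag{4}$$
This is the quantity $\tilde{\mathbf K}(\nu,\kappa^\star)$ of [13], with the dual variable written as $\lambda s/(1-e^{-\lambda(B-\kappa^\star)})$.

**Lemma 1.** *If $N_{t,a}=n\ge1$, then $U_t(a)\ge\kappa^\star$ if and only if $nD(\hat\nu_{n,a})\le f(t)$.*

*Proof.* Write $\hat\nu=\hat\nu_{n,a}$. Let $\nu\in\mathfrak M$ satisfy $\kappa_{-\lambda,\nu}\ge r$ and $KL(\hat\nu\|\nu)<\infty$. By Jensen's inequality and (3),
$$\mathbb E_{\hat\nu}\log g_s-KL(\hat\nu\|\nu)=\mathbb E_{\hat\nu}\log\frac{g_s}{d\hat\nu/d\nu}\le\log\mathbb E_\nu g_s\le\log g_s(r).$$
Optimize over $\nu$, and let $r$ tend to the supremum in (2). This gives
$$\mathbb E_{\hat\nu}\log g_s\le f(t)/n+\log g_s(U_t(a)).\tag{5}$$
If $U_t(a)\ge\kappa^\star$, the last term is at most $0$ for every $s$, so $nD(\hat\nu)\le f(t)$.

For the converse, let $g$ maximize $\prod_{i\le n}g(X_{i,a})$ over the segment $\{g_s\}$, whose endpoints are $1$ and $w$. The maximum is at least $1$, so $g$ is positive on the sample. The derivative of $\mathbb E_{\hat\nu}\log g$ towards either endpoint is nonpositive, that is,
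$$\mathbb E_{\hat\nu}[1/g]\le1,\qquad\mathbb E_{\hat\nu}[w/g]\le1.$$
By the first inequality, we can complete the measure $\hat\nu/g$ to some $\nu\in\mathfrak M$ by adding mass at $B$. By the second inequality and (3), $\kappa_{-\lambda,\nu}\ge\kappa^\star$. Since $d\hat\nu/d\nu\le g$,
$$\mathbf K(\hat\nu,\kappa^\star)\le KL(\hat\nu\|\nu)\le\mathbb E_{\hat\nu}\log g=D(\hat\nu).$$
Thus $nD(\hat\nu)\le f(t)$ implies $U_t(a)\ge\kappa^\star$. ∎

## 5 Regret Analysis

For $a\ne a^\star$, the constants of [13] are $\mathbf K_a=D(\nu_a)$, the nonincreasing function
$$\chi_a(x)=\inf\{KL(\nu\|\nu_a):\ D(\nu)\le x\},$$
and
$$\epsilon_a=\inf\Big\{\epsilon>0:\ \chi_a\Big(\frac{\mathbf K_a}{1+\epsilon}\Big)\ge\frac{\mathbf K_a}{1+\epsilon}\Big\}.\tag{6}$$
Appendix A checks that $0<\mathbf K_a<\infty$ and $\epsilon_a<\infty$. Fix $T\ge1$ and set
$$n_a=\Big\lfloor\frac{(1+\epsilon_a)f(T)}{\mathbf K_a}\Big\rfloor+1.\tag{7}$$

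**One event per arm (step 1).** Let
$$E_\star=\{\exists n\ge1:\ nD(\hat\nu_{n,a^\star})>f(n)\},\qquad E_a=\{n_aD(\hat\nu_{n_a,a})\le f(T)\}.$$
If $N_{T,a}>n_a$, then arm $a$ has the largest index at some time $t<T$ with $N_{t,a}=n_a$. Outside $E_\star$, Lemma 1 and $f(N_{t,a^\star})\le f(t)$ give $U_t(a)\ge U_t(a^\star)\ge\kappa^\star$. Applied to arm $a$, the lemma then gives $n_aD(\hat\nu_{n_a,a})\le f(t)\le f(T)$. Hence
$$\{N_{T,a}>n_a\}\subset E_\star\cup E_a.\tag{8}$$

**The optimal arm (step 2).** The variables $W_i=w(X_{i,a^\star})$ are independent and nonnegative, with mean $1$. Expanding $\prod_{i\le n}(1-s+sW_i)$ and using $\binom nks^k(1-s)^{n-k}\le1$, we get
$$e^{nD(\hat\nu_{n,a^\star})}=\max_{s}\sum_{I\subset\{1,\dots,n\}}s^{|I|}(1-s)^{n-|I|}\prod_{i\in I}W_i\ \le\sum_{I\subset\{1,\dots,n\}}\binom n{|I|}^{-1}\prod_{i\in I}W_i.\tag{9}$$
The right-hand side has mean $n+1$. By Markov's inequality,
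$$\mathbb P(E_\star)\le\sum_{n\ge1}(n+1)e^{-f(n)}\le\frac\gamma{2e}\sum_{n\ge1}\frac1{n^2}\le\frac\gamma3.$$

**A suboptimal arm (step 3).** We show that $p=\mathbb P(E_a)$ is at most $e^{-f(T)}$, and may assume $p>0$. Write $n=n_a$ and $x=f(T)/n$.

The event $E_a$ is symmetric in $X_{1,a},\dots,X_{n,a}$. Given $E_a$, these variables therefore have a common law $\omega$, with a density $\rho\le1/p$ with respect to $\nu_a$. For every $s$,
$$\mathbb E_\omega\log g_s=\mathbb E\Big[\frac1n\sum_{i=1}^n\log g_s(X_{i,a})\,\Big|\,E_a\Big]\le x.$$
These expectations exist in $[-\infty,\infty)$, because $\log g_s\le w$ and $\mathbb E_{\nu_a}w<\infty$. Thus $D(\omega)\le x$, and Jensen's inequality gives
$$1=\mathbb E\prod_{i=1}^n\rho(X_{i,a})\ \ge\ p\,\mathbb E\Big[\prod_{i=1}^n\rho(X_{i,a})\,\Big|\,E_a\Big]\ \ge\ p\,e^{nKL(\omega\|\nu_a)}\ \ge\ p\,e^{n\chi_a(x)}.\tag{10}$$
By (7), $x<\mathbf K_a/(1+\epsilon_a)$. By (6), some $y\ge x$ then satisfies $\chi_a(y)\ge y$, so that $\chi_a(x)\ge\chi_a(y)\ge x$. Hence $p\le e^{-nx}=e^{-f(T)}$.

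These three steps and Proposition 1 give the main result.

**Theorem 1.** *For every $T\ge1$, `RA-UCB` satisfies*
$$\overline{\mathfrak R}_T\le\sum_{a\ne a^\star}\Delta_a\Big(n_a+\frac{\gamma T}3+Te^{-f(T)}\Big).$$
*Moreover, for every $\delta\in(0,1]$, with probability at least $1-\delta-\gamma/3-(A-1)e^{-f(T)}$,*
$$\mathfrak R_T\le\sum_{a\ne a^\star}n_a\Delta_a+\inf_{\lambda'>0}\Big\{m(\lambda')\sum_{a\ne a^\star}n_a+\frac{\log(1/\delta)}{\min(\lambda,\lambda')}\Big\}.$$

*Proof.* By (8), $\mathbb E[N_{T,a}]\le n_a+T\,\mathbb P(E_\star\cup E_a)$, which gives the first bound.

Outside $E_\star\cup\bigcup_{a\ne a^\star}E_a$, we may replace every $N_{T,a}$ in (1) by $n_a$. This proves the second bound for each fixed $\lambda'$. The resulting thresholds are deterministic and the distribution function of $\mathfrak R_T$ is right-continuous, so the bound also holds at their infimum. ∎

To recover the original form, put
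$$u_a=(1+\epsilon_a)\Big(\frac{f(T)}{\mathbf K_a}+1\Big),\qquad q_a=\frac{\gamma}{2e(T+2)T^2}\Big(1+\frac1{1-e^{-\chi_a(\mathbf K_a/(1+\epsilon_a))}}\Big).$$

**Corollary 1 (Theorem 1 of [13]).** *We have $\overline{\mathfrak R}_T\le\sum_{a\ne a^\star}\Delta_a(u_a+\gamma T+Tq_a)$. For every $\delta\in[0,1]$, with probability greater than $1-\delta-\gamma-\sum_{a\ne a^\star}q_a$,*
$$\mathfrak R_T\le\sum_{a\ne a^\star}u_a\Delta_a+\frac{(A-1)\log(2A/\delta)}\lambda+\inf_{\lambda'>0}\Big\{m(\lambda')\sum_{a\ne a^\star}u_a+\frac{\log(2A/\delta)}{\lambda'}\Big\}.\tag{11}$$

*Proof.* Use $n_a\le u_a$, $e^{-f(T)}\le q_a$ and $1/\min(\lambda,\lambda')\le1/\lambda+1/\lambda'$. For $\delta=0$ the bound is infinite. ∎

**A misprint.** Inside the infimum, the statement printed in [13] has $(1+\epsilon_a)(\Delta_af(T)/\mathbf K_a+1)$ in place of $u_a$. The proof there substitutes $u_a$ into its Proposition 1, and so arrives at exactly (11). The version with the extra factor $\Delta_a$ is false in general, as Appendix B shows.

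**Discussion.** The table compares the proof with the original one, and with what the later results cited above would put in its place.

| Task | Earlier tools | Here |
|---|---|---|
| From pulls to regret | Two maximal inequalities and a union over arms [13] | One exponential moment |
| The index | A duality theorem [8, 9, 13, 14] | Jensen's inequality and one first-order condition |
| Optimal arm | Discretization [13], mixtures of supermartingales [1], or demi-supermartingales [14] | The mean of (9) |
| Suboptimal arm | Sanov's bound for closed convex sets and lower semicontinuity [13] | Conditioning on $E_a$ and (10) |
| Sample sizes of a suboptimal arm | A series over all $n\ge u_a$ [13] | The single value $n_a$ |

Two of these simplifications also improve the result. Treating the arms together removes the dependence on $A$ from the confidence term of the empirical regret. Using one sample size removes the distribution-dependent factor from the failure probability.

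## Conclusion

The regret bounds for `RA-UCB` follow from one equivalence for the index and three expectations: an exponential moment of the regret, the mean of a symmetric polynomial, and the mean of a product of densities. The first of these, Proposition 1, uses nothing about the algorithm. It turns any high-probability bound on the numbers of pulls into a bound on the empirical regret.

## References

1. S. Agrawal, S. Juneja, and W. M. Koolen. Regret minimization in heavy-tailed bandits. In *Conference on Learning Theory*, 2021. arXiv:2102.03734.
2. J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.
3. A. Balsubramani. Sharp finite-sample concentration of independent variables. arXiv:2008.13293, 2020.
4. R. Bell and T. M. Cover. Game-theoretic optimal portfolios. *Management Science*, 34(6):724–733, 1988.
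5. T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42(2):348–363, 1996.
6. I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *The Annals of Probability*, 12(3):768–793, 1984.
7. I. Csiszár. A simple proof of Sanov's theorem. *Bulletin of the Brazilian Mathematical Society*, 37(3):453–459, 2006.
8. A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research*, 23, 2022.
9. J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *Conference on Learning Theory*, pages 67–79, 2010.
10. J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research*, 16:3721–3756, 2015.
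11. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
12. M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810, 2024.
13. O.-A. Maillard. Robust risk-averse stochastic multi-armed bandits. In *Algorithmic Learning Theory*, pages 218–233, 2013.
14. J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
15. S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

## Appendix A: The Constants Are Finite

Let $a\ne a^\star$. By (3), $1<\mathbb E_{\nu_a}w<\infty$, and Jensen's inequality gives $\mathbf K_a\le\log\mathbb E_{\nu_a}w<\infty$.

Choose $M$ with $\mathbb E_{\nu_a}\min(w,M)>1$. For small $s>0$, the bounded function $h=\log(1-s+s\min(w,M))$ has a positive mean $2b$ under $\nu_a$. Since $D(\nu)\ge\mathbb E_\nu h$, we have $\mathbf K_a\ge2b>0$. For the same reason, the laws with $D(\nu)\le b$ are bounded away from $\nu_a$ in total variation, so $\chi_a(b)>0$ by Pinsker's inequality. The number $y=\min(b,\chi_a(b))$ then satisfies $0<y<\mathbf K_a$ and $\chi_a(y)\ge y$. Hence $\epsilon_a<\infty$.

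## Appendix B: The Misprinted Factor Cannot Be Kept

Take $A=2$, $B=\lambda=1$ and $\gamma=\delta=1/4$. Let $\nu_{a^\star}$ be uniform on $\{0,1\}$ and $\nu_a$ uniform on $\{0.33,0.34\}$. Write $\ell_0=\log w(0.33)$ and $\ell_1=\log w(0.34)$. Direct computation gives
$$0<\Delta_a<0.05,\qquad m(1)<0.25,\qquad0.08<\ell_1<\ell_0<0.11.$$
We let $T\to\infty$. Random $o(1)$ terms tend to zero in probability.

*The printed bound.* For $\nu\ll\nu_a$ we have $D(\nu)=\mathbb E_\nu\log w$. So $\chi_a$ is infinite below $\ell_1$, is positive on $[\ell_1,\mathbf K_a)$, and tends to $0$ at $\mathbf K_a$. It follows that $\ell_1\le\mathbf K_a/(1+\epsilon_a)<\mathbf K_a$ and $q_a\to0$. Taking $\lambda'=1$, the printed statement would give, with probability at least $1/2-o(1)$,
$$\mathfrak R_T\le\frac{\Delta_a(1+m(1))}{\ell_1}f(T)+O(1)\le0.8f(T)+O(1).$$

*The actual regret.* By Section 5, the event $N_{T,a}\le n_a=O(\log T)$ has probability at least $11/12-o(1)$. On this event, one of the last $n_a+1$ rounds, say round $t+1$, pulls $a^\star$, and $N_{t,a^\star}=T-O(\log T)$.

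Fix $r\in(\kappa^\star,1)$. The function $s\mapsto\mathbb E_{\nu_{a^\star}}\log g_s-\log g_s(r)$ vanishes at $0$ with derivative $1-w(r)>0$, so it is positive at some $s$. By (5) and the law of large numbers, $U_t(a^\star)<r$ except with probability $o(1)$. Hence $U_t(a)\le U_t(a^\star)\le\kappa^\star+o(1)$.

Now put $N=N_{t,a}$ and $z=e^{-f(t)/N}$. Complete $z\hat\nu_{N,a}$ to a probability measure $\nu$ by adding mass at $B$. Then $KL(\hat\nu_{N,a}\|\nu)=f(t)/N$, so $U_t(a)\ge\kappa_{-\lambda,\nu}$ and
$$1-o(1)\le w(U_t(a))\le\mathbb E_\nu w\le ze^{\ell_0}.$$
Therefore $N_{T,a}\ge(1-o(1))f(T)/\ell_0$. The strong law of large numbers, applied to the list $X_{T,a^\star},X_{T-1,a^\star},\dots$, gives
$$\mathfrak R_T\ge(0.5-0.34-o(1))N_{T,a}\ge1.4f(T)$$
with probability at least $11/12-o(1)$. For large $T$ this contradicts the printed bound.
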